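# Computing a Complete Mulders–Storjohann Reduction of a Polynomial Matrix in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mulders–Storjohann algorithm reduces a polynomial matrix by elementary row operations. Euclid's algorithm and Gaussian elimination are special cases of it. For an $m\times n$ matrix of any rank $r$ and of degree at most $d\ge1$, over any field, we list all the operations of one complete run deterministically in $\tilde O(mn\min(m,n)^{\omega-2}d)$ field operations. For square matrices this is $\tilde O(m^\omega d)$, whereas the earlier bounds were $O(m^3d^2)$ and $\tilde O(m^{\omega+1}d)$. At the same cost, we find a row permutation and at most $mr(d+1)$ monomial row operations which lead to the Popov form, to the Hermite form, or to any shifted Popov form whose pivot support is given.

## 1 Introduction

Let $\mathbb K$ be a field and let $M\in\mathbb K[x]^{m\times n}$ have rank $r$ and degree at most $d$. The algorithm of Mulders and Storjohann [MS03] simplifies $M$ by a single rule: whenever two rows have their pivots in the same column, subtract a monomial multiple of one from the other so as to cancel a leading term. When the rule no longer applies, the nonzero rows are in weak Popov form. We call the list of operations performed a *complete run*. It has at most $mr(d+1)$ items, so it is no longer than the list of coefficients of $M$. We study how fast it can be computed.

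Costs are counted in operations in $\mathbb K$, and $\tilde O(\cdot)$ hides logarithmic factors. We fix a feasible exponent $\omega\in[2,3]$ for matrix multiplication and assume $d\ge1$. A product of $m\times m$ matrices of degree $d$ then costs $\tilde O(m^\omega d)$ [CK91].

Two cases are classical. For a $2\times1$ matrix, a run consists of the terms of the quotients in Euclid's algorithm, and the half-gcd algorithm finds them in $\tilde O(d)$ operations [Knu70, Sch71]. For a nonsingular constant matrix, a run is a Gaussian elimination, whose multipliers are found at the cost of matrix multiplication [BH74]. Both cases suggest the target $\tilde O(m^\omega d)$ for square matrices.

To our knowledge, this target has not been reached. Carrying out the operations one at a time costs $O(rmnd^2)$ [MS03]. The divide and conquer version of Alekhnovich [Ale05] costs $\tilde O(m^{\omega+1}d)$ for square matrices; see also [Nie13].

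The situation is better if only the final matrix is wanted. Reduced, Hermite and shifted Popov forms of nonsingular matrices can be computed in $\tilde O(m^\omega d)$ operations [GJV03, GSSV12, LNZ17, NV17]. For $m\le n$, Neiger, Rosenkilde and Solomatov [NRS18] obtain the Popov form deterministically in $\tilde O(m^{\omega-1}nd)$ operations, by first locating the columns which will contain its pivots. These algorithms construct a new basis of the row space from kernels, approximants or relations. They do not return elementary operations leading to it.

As pointed out in [NRS18], fast algorithms usually avoid even the product of these operations, since it may have degree $\Omega(md)$. It may then take $\Theta(m^3d)$ coefficients to write down. This is also the obstacle for the half-gcd method, which multiplies out the operations found by each recursive call. Fast relation basis algorithms control such growth by normalizing intermediate bases [JNSV16], but normalization discards the factorization that we are looking for.

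Our main result reaches the target, with no assumption on the rank, the shape or the field.

**Theorem 1.1.** *Let $M\in\mathbb K[x]^{m\times n}$ have degree at most $d$, and let $\nu=\min(m,n)$. A complete run of the Mulders–Storjohann algorithm on $M$ can be listed deterministically in $\tilde O(mn\nu^{\omega-2}d)$ operations in $\mathbb K$. The matrix reached after any one prescribed number of steps of this run, in particular the final matrix, can be computed within the same bound.*

The rule of [MS03] leaves the order of the operations open. The theorem concerns one specific order, described in Sections 3 and 6. For $m\le n$, its cost is the one that [NRS18] achieves for the Popov form alone.

Our second result extends this to normal forms. A *monomial operation* either adds $cx^e$ times a row to another row, with $c\in\mathbb K$, or multiplies a row by a nonzero constant.

**Theorem 1.2.** *Let $M$ be as above, of rank $r$. Let $P$ be its Popov form, its Hermite form, or a shifted Popov form whose shift and pivot support are given. In $\tilde O(mn\nu^{\omega-2}d)$ operations in $\mathbb K$, one can deterministically find at most $mr(d+1)$ monomial operations which, followed by a row permutation, transform $M$ into $P$ padded with zero rows. All exponents are at most $d$, and all intermediate matrices have degree at most $d+\deg P$.*

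The condition on the pivot support is void when $r=n$, so in that case every shift is covered. The Hermite form itself may have $\Omega(m^2(n-m)d)$ coefficients [NRS18, Sec. 1]. Hence, for $n\ge2m$ and $\omega<3$, the operations which produce it can be found faster than it can be written down in the worst case.

Section 7 shows that the count $mr(d+1)$ is optimal when $n=r<m$ and $\mathbb K$ is uncountable. It also derives a factorization of unimodular matrices into elementary ones in $\tilde O(m^\omega d)$ operations, and non-interactive certificates for normal forms.

To prove Theorem 1.1, we group the operations into *rounds*. If $a$ rows remain to be reduced, the next $\sigma$ rounds are determined by a power series matrix with only $a$ rows, known modulo $z^\sigma$ (Section 3). The core of the proof is to update this matrix in $\tilde O(m^{\omega-1}a\sigma)$ operations without forming the product of the rounds. For $a\sigma\le m$, we treat the rounds as a grid of $2\times2$ constant matrices. For $a\sigma>m$, we store their product, which is polynomial, as a fraction with a unimodular denominator (Section 5).

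Several ingredients come from earlier work. The recursion on the precision follows approximant basis algorithms [BL94, GJV03]. Trading rows for precision is familiar from kernel computations [SV05, ZLS12]. The recursive tiling of a grid goes back to Schönhage's treatment of plane rotations [Sch73]. The small size of our fractions is an instance of the subadditivity of the McMillan degree [For75, Kai80]. The restriction to the pivot support and the low-degree cofactor of a normal form are taken from [NRS18].

## 2 Preliminaries

### 2.1 Basic notation

We write $[A;B]$ for the matrix with $A$ on top of $B$. The $i$th row of $A$ is $A_i$, and $A_{*,J}$ consists of the columns indexed by $J$. The *weight* of a polynomial matrix is
$$\operatorname{wt}(A)=\sum_j\max(0,\deg A_{*,j}).$$

### 2.2 Pivots and runs

The *pivot* of a nonzero row vector is its rightmost entry of maximal degree, and its position is the *pivot index*. Nonzero rows with distinct pivot indices are in *weak Popov form*. Such rows are linearly independent, and they form a basis of minimal degree of their row space.

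The pivot indices of the nonzero vectors in the row space of $M$ form a set of $r$ columns, the *pivot support* of $M$. For a shift $s\in\mathbb Z^n$, the $s$-pivot support is defined in the same way after adding $s_j$ to the degrees in column $j$. We follow [NRS18, Secs. 2.4 and 5] for Popov, $s$-Popov and Hermite forms. The Hermite form is an $s$-Popov form for a suitable shift, and the corresponding pivot support is the column rank profile.

Suppose that $i\ne k$, that $M_i$ and $M_k$ are nonzero with the same pivot index, and that $e=\deg M_i-\deg M_k\ge0$. Let $c$ be the ratio of the leading coefficients of their pivots. The *simple transformation* $(i,k,c,e)$ replaces $M_i$ by $M_i-cx^eM_k$. A *run* is a sequence of simple transformations, each applied to the result of the previous ones. It is *complete* if the nonzero rows of the last matrix are in weak Popov form. No row degree increases during a run.

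The next lemma combines the counting argument of [MS03] with the observation behind [NRS18, Lem. 4.5].

**Lemma 2.1.** *Let $\pi$ be the pivot support of $M$.*

1. *A complete run has length at most $mr(d+1)-r(r+1)/2$.*
2. *Restricting a nonzero vector of the row space to the columns in $\pi$ preserves its degree and its pivot. Thus $M$ and $M_{*,\pi}$ have the same complete runs.*

*Proof.* Give a nonzero row $p$ the height $r\deg p+k$, where its pivot index is the $k$th element of $\pi$. Give zero rows the height $0$. The heights initially sum to at most $mr(d+1)$, and each simple transformation lowers the sum. At the end there are $r$ nonzero rows with distinct values of $k$, so the sum is at least $r(r+1)/2$. The second item holds because the pivot is never among the deleted entries. ∎

### 2.3 Computational tools

We use the kernel algorithm of [ZLS12] in the form given by [LNVZ22, Thms. 3.3(iii) and 4.1], transposed and with the column degrees as shift.

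**Theorem 2.2.** *Let $A\in\mathbb K[z]^{p\times q}$ with $p\le q\le2p$. A basis of the right kernel of $A$ of weight at most $\operatorname{wt}(A)$ can be computed deterministically in $\tilde O(q^{\omega-1}(q+\operatorname{wt}(A)))$ operations.*

The second tool is a form of high-order lifting [Sto03].

**Lemma 2.3.** *Let $N,D\in\mathbb K[z]^{\mu\times\mu}$ have weight at most $\delta$, with $D(0)$ invertible. Let $W\in\mathbb K[z]^{a\times\mu}$ with $a\le\mu$. If $\mu$ and $a\tau$ are in $O(\delta)$, then $WND^{-1}\bmod z^\tau$ can be computed deterministically in $\tilde O(\mu^{\omega-1}\delta)$ operations.*

*Proof.* Cut the rows of $W\bmod z^\tau$ and the columns of $N$ into pieces of degree less than $\lceil\delta/\mu\rceil$. There are $O(\mu)$ pieces on each side, so $WN\bmod z^\tau$ is obtained within the bound.

The case of a constant $D$ is now immediate. Otherwise put $e=\lceil\operatorname{wt}(D)/\mu\rceil$. By [NV17, Lem. 3.3], multiplying $a$ rows by $D^{-1}$ modulo $z^{ke}$ costs $\tilde O(\lceil ak/\mu\rceil\mu^\omega e)$. For $k=\lceil\tau/e\rceil$, this is $\tilde O(\mu^\omega e+\mu^{\omega-1}a\tau)$. ∎

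The following facts are needed only for wide matrices and for Theorem 1.2.

**Theorem 2.4.** *For input matrices of degree at most $d$, the following can be computed deterministically.*

1. *The pivot support of an $m\times n$ matrix with $m\le n$, in $\tilde O(m^{\omega-1}nd)$ operations* [NRS18, Prop. 4.6].
2. *The column rank profile of such a matrix, within the same bound* [LNVZ22].
3. *Any shifted Popov form of a nonsingular $r\times r$ matrix, in $\tilde O(r^\omega d)$ operations* [NV17, Thm. 1.3].

## 3 Reduction by rounds

From here until Section 6.2, the matrix $M$ is $m\times m$, possibly singular.

### 3.1 States and rounds

We work with reversed rows, in the variable $z=1/x$. A *state* consists of $a\le m$ *active* rows $f_1,\dots,f_a$ and $m$ *stored* rows $g_1,\dots,g_m$, all in $\mathbb K[z]^{1\times m}$. They form matrices $F$ and $G$, and we put $Y=[F;G]$. Each row has a *label* $\ell\in\mathbb Z\cup\{\infty\}$. The rows with finite labels also carry pairwise distinct *names* in $\{1,\dots,m\}$.

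The state *represents* a matrix $M'\in\mathbb K[x]^{m\times m}$ if the following conditions hold.

- **(S1)** $G(0)$ is lower triangular and invertible. If $g_j$ has label $\infty$, then it is the $j$th unit vector.
- **(S2)** A row $f$ with finite label $\ell$ and name $i$ satisfies $\deg f\le\ell\le d$ and $M'_i=x^\ell f(1/x)$. The rows of $M'$ whose index is not a name are zero.

The *initial state* has active rows $z^dM_i(1/z)$, with label $d$ and name $i$. It has $G=I_m$, with all stored labels equal to $\infty$. It represents $M$. Rows with label $\infty$ are placeholders, which keep $G(0)$ invertible whatever the rank of $M$.

> **Algorithm 1: Round**
>
> *Input:* a state representing some matrix.
>
> *Output:* the next state, and a list of simple transformations.
>
> 1. For $i=1,\dots,a$ and, for each $i$, for $j=m,\dots,1$, do the following if the $j$th entry of $f_i(0)$ is nonzero.
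>    - (a) If $\ell(f_i)<\ell(g_j)$, exchange $f_i$ and $g_j$, with their labels and names.
>    - (b) Set $c\leftarrow f_i(0)_j/g_j(0)_j$ and $f_i\leftarrow f_i-cg_j$.
>    - (c) If $\ell(f_i)$ is finite, report $(\operatorname{name}(f_i),\operatorname{name}(g_j),c,\ell(f_i)-\ell(g_j))$.
> 2. Divide every active row by $z$ and lower its label by one, with $\infty-1=\infty$.

Iteration $(i,j)$ of Step 1 multiplies $[f_i;g_j]$ by a matrix in $\mathrm{GL}_2(\mathbb K)$, which we call its *gate*. An active row is *live* if its label is finite and nonnegative.

**Lemma 3.1.** *Suppose that the input state represents $M'$. Then Algorithm 1 is well defined, it reports a run on $M'$, and its output represents the result of this run. If a state has no live row, then the nonzero rows of the matrix it represents are in weak Popov form.*

*Proof.* By induction, both $f_i(0)$ and $g_j(0)$ vanish beyond column $j$ when iteration $(i,j)$ starts. An exchange stores a row with a finite label whose constant term is nonzero in column $j$. So (S1) is preserved, and the division in (b) is legitimate. After (b), the vector $f_i(0)$ also vanishes in column $j$. Hence $F(0)=0$ at Step 2.

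At (b) we have $\ell(f_i)\ge\ell(g_j)$. If $\ell(f_i)=\infty$, no named row changes. Otherwise both rows are named. Their constant terms show that the rows they represent have pivot index $j$ and degrees equal to their labels. Thus (b) performs the reported simple transformation, and it keeps $\deg f_i\le\ell(f_i)$. Step 2 leaves $x^\ell f(1/x)$ unchanged.

Finally, a row with a negative label is zero. So if there is no live row, every nonzero row of the represented matrix comes from some $g_j$, and has pivot index $j$. ∎

**Lemma 3.2.** *Start from a state with $a\ge1$ active rows which represents some matrix. After $\sigma\ge2m(d+1)/a$ rounds, at most $a/2$ rows are live.*

*Proof.* An active row involved in an exchange is nonzero and has a finite label, so it is live. Hence the number of live rows never increases.

Consider the sum of $\max(0,\ell+1)$ over all finite labels, which is at most $m(d+1)$. Step 1 only permutes labels, and Step 2 lowers the sum by the number of live rows. If more than $a/2$ rows were live at the end, the sum would have dropped by more than $\sigma a/2\ge m(d+1)$, which is impossible. ∎

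### 3.2 Annihilators

For small $a$ there may be about $md$ rounds, and the stored rows are too numerous to keep up to date. We therefore replace the state by an object with only $a$ rows.

An *annihilator* of the state is a matrix $W\in\mathbb K[[z]]^{a\times(a+m)}$ such that $WY=0$ and $W(0)$ has rank $a$. One example is $[-I_a\;\;FG^{-1}]$.

Let $E\in\mathrm{GL}_{a+m}(\mathbb K)$ be the product of the gates of a round. The matrices $Y$ before the round and $Y'$ after it satisfy
$$Y=\Phi Y',\qquad\text{where }\ \Phi=E^{-1}\operatorname{diag}(zI_a,I_m).\tag{1}$$

**Lemma 3.3.** *Let $W$ be an annihilator, and write $W(0)=[W_1\;\;W_2]$ with $W_1$ square.*

1. *$W_1$ is invertible. The gates, reports and new labels of the next round do not change if $Y$ is replaced by the constant matrix $[X;I_m]$, where $X=-W_1^{-1}W_2$.*
2. *$z^{-1}W\Phi$ is an annihilator of the next state.*

*Proof.* We have $W_2=-W_1F(0)G(0)^{-1}$. Since $W(0)$ has rank $a$, the matrix $W_1$ is invertible, and $[X;I_m]=Y(0)G(0)^{-1}$.

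Step 1 reads only constant terms. At iteration $(i,j)$, the two vectors involved vanish beyond column $j$. Multiplying them by the lower triangular matrix $G(0)^{-1}$ therefore scales both $j$th entries by the same nonzero constant. By induction, all tests and ratios are unchanged.

For the second item, $W(0)E^{-1}$ annihilates $EY(0)=[0;G'(0)]$, where $G'$ is the new stored block. Since $G'(0)$ is invertible, $W(0)E^{-1}=[T\;\;0]$ with $T$ invertible. By (1), $z^{-1}W\Phi$ is a power series matrix whose constant term has left block $T$. It annihilates $Y'$. ∎

For $\sigma$ consecutive rounds with matrices $\Phi_1,\dots,\Phi_\sigma$ as in (1), the *transition matrix* is $\Phi=\Phi_1\cdots\Phi_\sigma$. By the lemma, $z^{-\sigma}W\Phi$ is an annihilator of the last state.

## 4 Computing one round

A *$p\times q$ grid* is a family of gates in $\mathrm{GL}_2(\mathbb K)$ indexed by $1\le i\le p$ and $1\le j\le q$. Gate $(i,j)$ acts on coordinates $i$ and $p+j$ of $\mathbb K^{p+q}$. The *matrix of the grid* applies the gates in the order of Algorithm 1.

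Two gates which differ in both indices act on disjoint coordinates. We may therefore use any order in which $i$ increases for fixed $j$, and $j$ decreases for fixed $i$. For the same reason, the iterations of Step 1 can be executed in any such order without changing their outcomes. A *tile* is a subgrid given by two intervals of indices.

**Lemma 4.1.** *The matrix of a grid with $p,q\le b$ can be computed in $\tilde O(b^\omega)$ operations. If $p\le q$, then $O(p)$ constant row vectors can be multiplied by the inverse of this matrix in $\tilde O(qp^{\omega-1})$ operations.*

*Proof.* Halve both index ranges, treat the four tiles recursively, and multiply their matrices. The cost satisfies $T(b)\le4T(\lceil b/2\rceil)+O(b^\omega)$, which gives the first claim.

For the second, cut the grid into $\lceil q/p\rceil$ tiles with $p$ rows and at most $p$ columns. Each acts on at most $2p$ coordinates. Its matrix can be computed, inverted and applied to the vectors in $\tilde O(p^\omega)$ operations. ∎

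The same tiling finds the gates when they are not yet known.

**Lemma 4.2.** *Given $W(0)$ for an annihilator $W$, together with the labels and names, the gates and reports of the next round can be computed in $\tilde O(ma^{\omega-1})$ operations.*

*Proof.* First consider a tile with sides at most $b$. Suppose that we know, on entry to the tile, the labels and names of its active and stored rows, and their constant terms in the columns of the tile. These terms form a matrix of size at most $2b\times b$. Process the four subtiles recursively in an admissible order. After each one, apply its matrix to these data. This yields the gates, the reports and the matrix of the tile in $\tilde O(b^\omega)$ operations, by the recurrence above.

By Lemma 3.3, we may start the round from $[X;I_m]$, and $X$ costs $\tilde O(ma^{\omega-1})$ operations. Cut the columns into intervals of length at most $a$, and process the corresponding tiles from right to left.

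When an interval $J$ is reached, its stored rows are still unit vectors. The stored rows fed into earlier tiles were unit vectors supported outside $J$. Hence the active rows, restricted to $J$, equal $AX_{*,J}$, where $A$ is the product of the upper left $a\times a$ blocks of the earlier tile matrices. If we maintain $A$, each of the $\lceil m/a\rceil$ tiles costs $\tilde O(a^\omega)$ operations. ∎

## 5 Applying rounds whose gates are known

In this section we are given $\sigma$ grids of size $a\times m$, with matrices $E_1,\dots,E_\sigma$. Their gates may be arbitrary. We define the transition matrix $\Phi$ as above and put $\delta=a\sigma$. Note that $\det\Phi$ is a nonzero constant times $z^\delta$.

Consider column vectors $p_k$ of length $a$ and $q_k$ of length $m$ satisfying
$$E_k[p_{k-1};q_{k-1}]=[zp_k;q_k]\qquad(1\le k\le\sigma).\tag{2}$$
Stack the grids into one $\delta\times m$ grid, in which each round has its own $a$ active coordinates. Let $\Gamma\in\mathrm{GL}_{\delta+m}(\mathbb K)$ be its matrix. The active coordinates of a round are touched by no other round. Eliminating $q_1,\dots,q_{\sigma-1}$ therefore turns (2) into the equivalent system
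$$\Gamma\,[p_0;\dots;p_{\sigma-1};q_0]=[zp_1;\dots;zp_\sigma;q_\sigma].\tag{3}$$

Reading (2) backwards shows that each polynomial vector $[p_\sigma;q_\sigma]$ extends to exactly one polynomial solution of (3). This solution satisfies $[p_0;q_0]=\Phi[p_\sigma;q_\sigma]$.

### 5.1 The case of few rounds

**Lemma 5.1.** *If $\delta\le m$, then for any $W\in\mathbb K[z]^{a\times(a+m)}$ the product $W\Phi\bmod z^{2\sigma}$ can be computed in $\tilde O(m\delta^{\omega-1})$ operations.*

*Proof.* Let $[A\;\;B]$ be the first $\delta$ rows of $\Gamma^{-1}$, with $A$ square. Let $S$ be the $\delta\times\delta$ matrix which moves a column vector up by $a$ positions, filling in zeros, and let $L=[0;I_a]\in\mathbb K^{\delta\times a}$. For $h=[p_1;\dots;p_\sigma]$, equation (3) gives
$$h=S[p_0;\dots;p_{\sigma-1}]+Lp_\sigma=zSAh+SBq_\sigma+Lp_\sigma .$$

Insert $\delta-a$ zero columns after the first $a$ columns of $W$, and multiply on the right by $\Gamma^{-1}$. Write the result as $[H_1\;\;H_2]$, where $H_1$ has $\delta$ columns. By (3), we have $W[p_0;q_0]=zH_1h+H_2q_\sigma$. Solving for $h$ and substituting yields
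$$W\Phi=[\,ZL\;\;\;H_2+ZSB\,],\qquad\text{where }\ Z=zH_1(I_\delta-zSA)^{-1}.$$

The coefficients of $W\bmod z^{2\sigma}$ form $2\delta$ constant row vectors. So Lemma 4.1 provides $A$, $B$ and $[H_1\;\;H_2]\bmod z^{2\sigma}$ within the bound. Lemma 2.3, with $\mu=\delta$, provides $Z\bmod z^{2\sigma}$ in $\tilde O(\delta^\omega)$ operations. The remaining product is that of a constant $2\delta\times\delta$ matrix by a constant $\delta\times m$ matrix. ∎

### 5.2 The case of many rounds

The entries of $\Phi$ may have degree $\sigma$, so its dense size is bounded only by $O(m^2\sigma)$. The next result gives a representation with $O(m^2+ma\sigma)$ coefficients.

**Proposition 5.2.** *In $\tilde O(m^{\omega-1}(m+\delta))$ operations, one can compute square polynomial matrices $N$ and $D$ such that*
$$\Phi=ND^{-1},\qquad D\text{ is unimodular},\qquad\operatorname{wt}([N;D])\le\delta .$$

*Proof.* Suppose first that $\delta\le m$. System (3) has $\delta+m$ equations and $\delta+a+2m$ unknowns. Its matrix has weight $\delta$, since only the columns of $p_1,\dots,p_\sigma$ involve $z$. Theorem 2.2 gives a basis of its solutions, of weight at most $\delta$, in $\tilde O(m^\omega)$ operations.

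Let $N$ consist of the rows of this basis corresponding to $[p_0;q_0]$, and $D$ of those corresponding to $[p_\sigma;q_\sigma]$. Then $N=\Phi D$. The projection of the solution module to $[p_\sigma;q_\sigma]$ is an isomorphism onto $\mathbb K[z]^{a+m}$, so $D$ is unimodular.

Now suppose that $\delta>m$, so that $\sigma\ge2$. Split the rounds into two halves and compute recursively $\Phi=N_1D_1^{-1}N_2D_2^{-1}$. Consider the system
$$\begin{bmatrix}N_1&0&-I&0\\ D_1&-N_2&0&0\\ 0&D_2&0&-I\end{bmatrix}\begin{bmatrix}y_1\\y_2\\u\\v\end{bmatrix}=0 .$$
Its matrix has weight $\operatorname{wt}([N_1;D_1])+\operatorname{wt}([N_2;D_2])\le\delta$. Since $D_1$ and $D_2$ are unimodular, each polynomial vector $v$ extends to exactly one polynomial solution, and this solution has $u=\Phi v$. We apply Theorem 2.2, and take for $N$ and $D$ the rows of the kernel basis corresponding to $u$ and $v$. This costs $\tilde O(m^{\omega-1}\delta)$ operations.

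Every recursive call has parameter greater than $m/3$, and the parameters on one level of the recursion sum to at most $\delta$. Each of the $O(\log\sigma)$ levels thus costs $\tilde O(m^{\omega-1}\delta)$. ∎

**Corollary 5.3.** *For all $\sigma\ge1$ and $W\in\mathbb K[z]^{a\times(a+m)}$, the product $W\Phi\bmod z^{2\sigma}$ can be computed in $\tilde O(m^{\omega-1}a\sigma)$ operations.*

*Proof.* If $\delta\le m$, use Lemma 5.1. Otherwise use Proposition 5.2, followed by Lemma 2.3 with $\mu=a+m$. ∎

## 6 Computing a complete run

### 6.1 Square matrices

The next algorithm is the analogue of the half-gcd recursion. It returns the gates themselves, and never their product.

> **Algorithm 2: ManyRounds**
>
> *Input:* a power of two $\sigma$; the labels and names of a state; $W\bmod z^\sigma$ for an annihilator $W$ of this state.
>
> *Output:* the gates and reports of the next $\sigma$ rounds, and the resulting labels and names.
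>
> 1. If $\sigma=1$, apply Lemma 4.2 and return.
> 2. Find the first $\sigma/2$ rounds recursively from $W\bmod z^{\sigma/2}$. Let $\Phi$ denote their transition matrix.
> 3. Compute $W'\leftarrow z^{-\sigma/2}(W\Phi\bmod z^\sigma)$ by Corollary 5.3.
> 4. Find the last $\sigma/2$ rounds recursively from $W'$ and the updated labels and names.
> 5. Return the concatenated lists, with the last labels and names.

**Proposition 6.1.** *Algorithm 2 meets its specification in $\tilde O(m^{\omega-1}a\sigma)$ operations.*

*Proof.* Since $\Phi$ is polynomial, $W\Phi\bmod z^\sigma$ depends only on $W\bmod z^\sigma$. By Lemma 3.3, $W'$ is the truncation modulo $z^{\sigma/2}$ of an annihilator of the middle state. Correctness follows by induction.

Each of the $\sigma$ leaves costs $\tilde O(ma^{\omega-1})\subseteq\tilde O(m^{\omega-1}a)$. Each of the $\log_2\sigma$ other levels costs $\tilde O(m^{\omega-1}a\sigma)$ by Corollary 5.3. ∎

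We call this algorithm in phases. The number of active rows at least halves in each phase, while $a\sigma$ stays of order $md$.

> **Algorithm 3: CompleteRun**
>
> *Input:* $M\in\mathbb K[x]^{m\times m}$ of degree at most $d$.
>
> *Output:* a complete run on $M$, and its final matrix.
>
> 1. Build the initial state.
> 2. While the number $a$ of active rows is positive:
>    - (a) Let $\sigma$ be the least power of two with $a\sigma\ge2m(d+1)$.
>    - (b) Compute $W\leftarrow[-I_a\;\;FG^{-1}]\bmod z^\sigma$.
>    - (c) Call Algorithm 2, and output its reports in the order of Algorithm 1.
>    - (d) Compute $N$ and $D$ for these rounds by Proposition 5.2.
>    - (e) Set $Y\leftarrow DN^{-1}Y\bmod(z-1)^{d+1}$.
>    - (f) Delete the active rows which are not live.
> 3. Return the matrix represented by the state.

**Proposition 6.2.** *Algorithm 3 meets its specification in $\tilde O(m^\omega d)$ operations.*

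*Proof.* Assume that a phase starts from a state representing the current matrix. By (1), the rows of the state after $\sigma$ rounds are those of $\Phi^{-1}Y=DN^{-1}Y$. The determinant of $N$ is a nonzero constant times a power of $z$. So $N$ is invertible modulo $(z-1)^{d+1}$, over any field.

By (S1) and (S2), all stored rows and all live rows have degree at most $d$. Step (e) therefore recovers them exactly. The rows deleted at (f) are placeholders or zero rows, so the new state represents the matrix reached by the reported transformations. By Lemma 3.2 there are at most $1+\log_2m$ phases. By Lemma 3.1 the reports form a complete run.

In each phase, $\delta=a\sigma$ lies between $2m(d+1)$ and $4m(d+1)$. Since $\operatorname{wt}(G)\le md$, Step (b) costs $\tilde O(m^\omega d)$ by Lemma 2.3. So do Steps (c) and (d), by Propositions 6.1 and 5.2.

The matrices $N$ and $D$ have $O(m^2d)$ coefficients, so reducing them modulo $(z-1)^{d+1}$ costs $\tilde O(m^2d)$. After the substitution $z\mapsto z+1$, Step (e) consists of one Newton inversion and two products at precision $d+1$, in dimension at most $2m$. It also costs $\tilde O(m^\omega d)$. ∎

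### 6.2 Rectangular matrices

*Proof of Theorem 1.1.* For square $M$, it remains to compute an intermediate matrix. Go to the phase containing the last requested transformation. Drop the later rounds, and replace the later gates of its own round by identity matrices. Proposition 5.2 applies to arbitrary gates. For the resulting $\Phi$, the matrix $\Phi^{-1}Y$ consists of the current rows, with the active ones divided by $z$. We compute it as in Step (e) and multiply the active rows by $z$ modulo $(z-1)^{d+1}$. Condition (S2), which holds after every gate, then gives the requested matrix.

Next let $m<n$. Compute the pivot support $\pi$ by Theorem 2.4, and apply Algorithm 3 to $M_{*,\pi}$ padded with zero columns to size $m\times m$. By Lemma 2.1, the output is a complete run on $M$.

To obtain the other columns of an intermediate matrix, append their reversals to the initial $Y$, with zeros in the placeholder rows, and include them in Step (e) only. This adds $\tilde O(m^{\omega-1}nd)$ operations per phase. Placeholders are never added to named rows. Hence a named row with label $\ell$ remains equal to $z^\ell p(1/z)$, where $p$ is the corresponding full row of the current matrix. Lemma 2.1 gives $\deg p\le\ell$. So this row is a polynomial vector of degree at most $d$, and it is recovered exactly.

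Finally let $m>n$. Process the rows in groups of $n$, keeping the at most $n$ nonzero rows obtained so far. These rows and the next group form a matrix of degree at most $d$, which we pad with zeros to size $2n\times2n$ and pass to Algorithm 3. The concatenation of the $\lceil m/n\rceil$ runs is a complete run on $M$, and the total cost is $\tilde O(mn^{\omega-1}d)$. An intermediate matrix is obtained from the call in which it occurs. ∎

## 7 Row operations leading to normal forms

A run ends in weak Popov form. To reach another form $P$, we apply Theorem 1.1 to the matrix $C$ such that $M=CP$. As in [NRS18, Sec. 6], this cofactor has low degree and can be found from the pivot columns alone.

*Proof of Theorem 1.2.* We may assume $r\ge1$. Theorem 1.1 gives a basis $R\in\mathbb K[x]^{r\times n}$ of the row space of $M$, in weak Popov form and of degree at most $d$. Let $s$ be the shift and $\pi$ the $s$-pivot support. For the Popov form, $\pi$ is read from $R$. For the Hermite form, it is the column rank profile of $R$, given by Theorem 2.4. Otherwise it is part of the input.

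By [NRS18, Lem. 5.1], $R_{*,\pi}$ is nonsingular and $P_{*,\pi}$ is its $s_\pi$-Popov form. We compute this form by Theorem 2.4. It is column reduced, so
$$C=M_{*,\pi}P_{*,\pi}^{-1}\in\mathbb K[x]^{m\times r}$$
has degree at most $d$ [NV17, Lem. 3.1]. By [NRS18, Lem. 6.2], the exact right division of an $r\times r$ matrix of degree at most $d$ by a column reduced matrix costs $\tilde O(r^\omega d)$. Working on $r$ rows at a time, we obtain $C$ in $\tilde O(mr^{\omega-1}d)$ operations.

The matrices $M=CP$ and $P$ have the same row space, and $P$ has full row rank. Hence the rows of $C$ generate $\mathbb K[x]^{1\times r}$. Compute a complete run on $C$ by Theorem 1.1. Its final nonzero rows form a basis of minimal degree of $\mathbb K[x]^{1\times r}$, so they are constant. Their pivot indices are distinct, so they form an invertible triangular matrix up to their order.

At most $r(r-1)/2$ constant row additions, $r$ scalings and a permutation now give $[I_r;0]$. With Lemma 2.1, the total is at most $mr(d+1)$ monomial operations. They transform $M=CP$ into $[P;0]$. Their exponents are at most $d$, and each intermediate matrix has the form $C'P$ with $\deg C'\le d$. ∎

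**Proposition 7.1.** *Let $\mathbb K$ be uncountable and let $1\le r<m$. Some $m\times r$ matrix of rank $r$ and degree at most $d$ needs $mr(d+1)$ monomial operations to reach its normal form, for any shift. This holds even if row permutations are free and exponents are unrestricted.*

*Proof.* Consider the minors on rows $1,\dots,r$ and on rows $2,\dots,r+1$. Their resultant in formal degree $rd$ is a nonzero polynomial in the $mr(d+1)$ coefficients of the matrix. Indeed, with $x^d$ on the diagonal and $1$ just below it, these minors are $x^{rd}$ and $1$. Where the resultant does not vanish, the minors are coprime, and the padded normal form is $[I_r;0]$ for every shift.

Fix the types, row indices, exponents and permutations of a sequence with fewer than $mr(d+1)$ monomial operations. The matrices it reduces to $[I_r;0]$ are parametrized polynomially by the scalars of the inverse sequence, so they lie in a hypersurface. There are countably many such choices, and countably many hypersurfaces cannot cover an affine space over an uncountable field. ∎

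**Corollary 7.2.** *Let $U\in\mathbb K[x]^{m\times m}$ have degree at most $d$. The following factorizations can be computed deterministically in $\tilde O(m^\omega d)$ operations.*

1. *If $U$ is unimodular: a factorization into a permutation matrix and at most $m^2(d+1)$ matrices of monomial operations.*
2. *If $\det U$ is a nonzero monomial: a factorization into a permutation matrix, a diagonal matrix of powers of $x$, and $O(m^2d)$ matrices of monomial operations with exponents in $\mathbb Z$.*

*Proof.* Apply Theorem 1.2 to the Hermite form $H$, which is computed along the way, and invert the operations. In the first case $H=I_m$. In the second, its diagonal entries are powers $x^{h_j}$ with $\sum_jh_j\le md$. Then $H\operatorname{diag}(x^{-h_j})$ is unit upper triangular with at most $m^2d$ off-diagonal terms. Clearing it column by column takes one operation per term. ∎

The second item is an $m$-channel form of the factorization of filter banks into lifting steps, which Daubechies and Sweldens [DS98] obtained for $m=2$ from Euclid's algorithm.

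The list of operations also certifies the normal form. The protocols of [LNPRR21] for this task use less communication, but they need interaction or the Fiat–Shamir heuristic.

**Corollary 7.3.** *Every shifted Popov form $P$ of $M$ has a certificate consisting of a permutation and at most $mr(d+1)$ monomial operations. It can be checked without interaction in $O(mnd+|P|)$ operations, where $|P|$ is the number of coefficients of $P$. The check draws random elements from a finite set $\Omega\subseteq\mathbb K$. It accepts a false claim with probability at most $(\beta+1)/|\Omega|$, where $\beta=\max(\deg P,\ d+mrd(d+1))$ and $r$ is the number of rows of the claimed form.*

*Proof.* Take the output of Theorem 1.2 as the certificate. The verifier checks that $P$ has the shape of a shifted Popov form with $r\le\min(m,n)$ rows. It also checks that the list has the allowed length and consists of invertible operations with exponents at most $d$.

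It then draws $\alpha\in\Omega$ and $v\in\Omega^n$, and tabulates $1,\alpha,\dots,\alpha^d$. It applies the operations at $x=\alpha$, and then the permutation, to $M(\alpha)v$, and compares the result with $[P(\alpha)v;0]$. If the claim is false, the difference is a nonzero polynomial vector in $(\alpha,v)$ of total degree at most $\beta+1$. The Schwartz–Zippel lemma gives the bound. ∎
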